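# THE SMOOTHNESS NEEDED FOR ROOT-n DENSITY ESTIMATION IN INVERTIBLE LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the innovations of an invertible linear process with unknown coefficients $\varphi_s$ must be if its stationary density is to be estimated at the parametric rate in weighted $L_1$-norms. We assume that $\sum s|\varphi_s|$ is finite and that the innovations are centered and have enough moments. Let $N$ be the number of non-zero coefficients at positive lags. For $1\le N<\infty$ it suffices that the innovation characteristic function and finitely many of its derivatives have $2N$-th powers that are integrable against a logarithm. No weight of smaller order will do. For $N=\infty$ we give a condition that balances the decay of the characteristic function against the number of coefficients above a given size, and we show that it is sharp up to a constant. A single estimator covers both cases. We also find the exact minimax rates over sufficiently large ARMA classes of bounded order and logarithmic smoothness. On these classes no polynomial-time estimator has a polynomial rate, unless a standard lattice problem can be solved in randomized polynomial time.

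*AMS subject classification.* Primary: 62G07, 62G20, 62M10. Secondary: 62C20, 68Q17.

*Key words and phrases.* Minimum distance estimator, empirical characteristic function, minimax rate, moving average process, logarithmic smoothness, shortest vector problem.

## 1. Introduction.

The density of a sum of independent variables can often be estimated at the rate $n^{-1/2}$; see Frees (1994), Giné and Mason (2007) and, for a Fourier approach, Chesneau, Comte and Navarro (2013). Saavedra and Cao (1999) and Schick and Wefelmeyer (2004) use this effect for the stationary density of moving average processes, and Truquet (2019) for nonlinear autoregressions. For invertible linear processes with unknown coefficients, Schick and Wefelmeyer (2007) obtain the parametric rate in the supremum norm when the innovation density is absolutely continuous. Schick and Wefelmeyer (2008) obtain it in weighted $L_1$-norms when that density only has finite weighted variation.

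This leaves open how much smoothness the parametric rate requires, and whether it requires any. Here we answer these questions. For processes of finite order the threshold turns out to be logarithmic, far below the range in which a convolution of kernel estimators can succeed.

We observe $X_1,\dots,X_n$ from the process

$$X_j=\sum_{s=0}^\infty\varphi_s\varepsilon_{j-s},\qquad j\in\mathbb Z,\quad \varphi_0=1. \tag{1.1}$$

The innovations are i.i.d. with distribution $F$, characteristic function $\chi$ and, if it exists, density $f$. We identify a sequence with its power series and call $\varphi(z)=\sum\varphi_sz^s$ the *filter*. The stationary density $h$ has characteristic function $\psi(t)=\prod_s\chi(\varphi_st)$. Errors are measured in the norm
$$\|a\|_{V_r}=\int(1+|x|)^r|a(x)|\,dx .$$
Throughout, $r\ge0$ is fixed and $k$ is the smallest integer greater than $r+1/2$. We use the following assumptions.

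(I) *The filter has no zeros in the closed unit disk.*

(S) *The series $\sum s|\varphi_s|$ converges.*

(M) *The innovations have mean zero and a finite moment of some order $\xi>2k+2$.*

Set
$$\langle t\rangle=1+|t|,\qquad L(t)=\log(e+|t|),\qquad |a|_l(t)=\sum_{j=0}^l\frac{|a^{(j)}(t)|}{j!}.$$
Let $N$ be the number of non-zero coefficients $\varphi_s$ with $s\ge1$, and let
$$N(t)=\#\{s\ge1:|\varphi_s|\ge1/t\},\qquad b(t)=\sup_{|x|\ge t}|\chi(x)|,\qquad t>0.$$
Our two smoothness conditions are as follows.

(A) *We have $1\le N<\infty$ and $\displaystyle\int|\chi|_{k+1}^{2N}(t)\,L(t)\,dt<\infty$.*

(B) *We have $N=\infty$ and $\displaystyle\liminf_{t\to\infty}\frac{N(t)\log(1/b(t))}{\log t}>16$.*

**Theorem 1.** *There is a density estimator $\hat h$, depending only on $r$ and the observations, such that*
$$\|\hat h-h\|_{V_r}=O_p(n^{-1/2})$$
*for every process that satisfies (I), (S), (M) and one of (A) and (B).*

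Condition (A) is very weak. For compactly supported $f$ it holds if the $L_2$-modulus of continuity of $f$ is $O((\log1/\delta)^{-\eta})$ for some $\eta>1/(2N)$. Under (M), a density of bounded variation satisfies (A) or (B) whenever $N\ge1$. Both facts are checked in Remark 1. Condition (B) holds if $N=\infty$ and $\chi$ decays like some power. It holds for every density if $N(t)\ge c\log t$ for some $c>0$ and all large $t$.

The next result shows that the logarithm in (A) and the order $\log t$ in (B) cannot be reduced. We say that an estimator *has no polynomial rate* at a process if there is no $\eta>0$ with $\|\hat h-h\|_1=O_p(n^{-\eta})$.

**Theorem 2.** *Let $\hat h$ be an arbitrary estimator, and let $w$ be a positive, measurable and locally bounded function. In each of the following statements the innovations have mean zero and a density $f$ supported in $[-1,1]$.*

(a) *Let $\varphi$ satisfy (I) and $1\le N<\infty$, and let $w(t)=o(L(t))$ as $|t|\to\infty$. Then there is a continuous $f$ with $\int|\chi|_{k+1}^{2N}w\,dt<\infty$ for which $n^{1/2}\|\hat h-h\|_1$ is not bounded in probability. The estimator may depend on $\varphi$.*

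(b) *Let $\nu\ge1$ and $w\ge2$ be non-decreasing on $[0,\infty)$ with $\nu(t)\log w(t)=o(\log t)$. Then there is a process with (I), (S) and $N=\infty$, and with $N(t)\ge\nu(t)$ and $b(t)\le1/w(t)$ for all large $t$, at which $\hat h$ has no polynomial rate.*

(c) *Let $w(t)=O(\langle t\rangle^\eta)$ for every $\eta>0$. Then there is a process with (I), (S) and $N=\infty$, and with a continuous $f$ satisfying $\int|\chi|_{k+1}^2w\,dt<\infty$, at which $\hat h$ has no polynomial rate.*

By (c) with $w=L$, smoothness that suffices for every finite $N\ge1$ is not enough for $N=\infty$.

For ARMA processes we obtain uniform results, also below the threshold. Fix positive integers $q$ and $m$, and numbers $\gamma>0$, $R\ge2$ and $\xi\in(2k+2,2k+4]$. Let $\Phi$ be the set of filters $P/Q$, where $P$ and $Q$ are real polynomials of degree at most $q$ with $P(0)=Q(0)=1$ and without zeros in $|z|<1+1/R$. Common zeros are allowed. Let $\Theta=\Theta(q,m,\gamma,R,\xi)$ consist of the pairs $\theta=(\varphi,F)$ with $\varphi\in\Phi$, $N(R)\ge m$, and
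$$E[\varepsilon_0]=0,\qquad E[|\varepsilon_0|^\xi]\le R,\qquad\int|\chi|_{k+1}^{2m}L^\gamma\,dt\le R. \tag{1.2}$$

**Theorem 3.** *Let $\beta=\min\{1,(m+1)\gamma/(m+\gamma)\}$. There is an estimator with*
$$\sup_{\theta\in\Theta}E_\theta\|\hat h-h\|_{V_r}\le Cn^{-\beta/2}.$$
*Conversely, let $\varphi$ be a polynomial filter of degree at most $q$ with (I) and $N=m$, and let $R$ be large enough. Then there is a $c>0$ such that, for all large $n$,*
$$\inf_{\hat h}\ \sup_{F:\,(\varphi,F)\in\Theta}E_{(\varphi,F)}\|\hat h-h\|_1\ge cn^{-\beta/2}.$$

Thus the rate is parametric exactly for $\gamma\ge1$, and it is the same whether or not the filter is known. On these classes a convolution of kernel estimators has at best a logarithmic rate, whatever the bandwidth; see Remark 2.

Our estimator uses frequencies that are exponentially large in a power of $n$, and it is not meant for computation. The last theorem indicates that this cannot be avoided. Call an estimator *polynomial-time* if a possibly randomized algorithm computes $\hat h(x)$ from $x,X_1,\dots,X_n$ in time polynomial in $n$, reading polynomially many bits of its inputs. The *$d^{3/2}$-unique shortest vector problem* asks for the shortest non-zero vector of a $d$-dimensional lattice, given that all non-parallel lattice vectors are at least $d^{3/2}$ times longer. It is believed to be hard.

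**Theorem 4.** *Let $q\ge m$ and $\gamma>0$, and let $R$ be large enough. Suppose a polynomial-time estimator satisfies $\sup_\Theta E_\theta\|\hat h-h\|_1=O(n^{-\eta})$ for some $\eta>0$. Then the $d^{3/2}$-unique shortest vector problem can be solved in randomized polynomial time.*

The main difficulty in Theorems 1 and 3 is the unknown filter. An error of order $n^{-1/2}$ in the coefficients destroys the information that the residuals carry about $\chi(t)$ for $|t|\gg n^{1/2}$. Under (A) these frequencies still matter. We therefore fit the filter and the innovation distribution jointly, at all frequencies. The key inequality, (4.2) below, says that a frequency at which $\chi$ is large determines the filter with exactly the precision needed at that frequency.

Several ideas are borrowed. Minimum distance estimation with logarithmically weighted derivatives of characteristic functions was used by Neumann and Reiß (2009) for Lévy processes. The role of $\log t/n$ for empirical characteristic functions is known from Csörgő and Totik (1983). Velasco (2022) fits time series models through dependence measures of the residuals. The coupling bound in Section 3 follows Wu (2005), and the mixture bound in Lemma 4 is the method of Ingster and Suslina (2003). Theorem 4 rests on a theorem of Regev (2004). Bruna, Regev, Song and Tang (2021) use lattice problems in a similar way for high-dimensional Gaussian mixtures.

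Our results concern rates only. Unlike Schick and Wefelmeyer (2008), we prove no functional limit theorem. We also need more moments: for integer $r$ our order exceeds $2r+4$, while theirs exceeds $2r+3$. The constant 16 in (B) is not claimed to be optimal.

Section 2 collects some inequalities. Section 3 bounds a residual-based process uniformly in the frequency and the filter. Sections 4 and 5 construct estimators for ARMA processes and for processes of infinite order. Section 6 describes the perturbations used in the lower bounds. Theorems 1–3 are proved in Section 7, and Theorem 4 in Section 8.

## 2. Some inequalities.

The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections 2–5 they depend only on $r$ and on the class under consideration.

The Leibniz and quotient rules give
$$|a_1a_2|_k\le|a_1|_k|a_2|_k,\qquad|1/a|_k\le C|a|_k^k/|a|^{k+1}. \tag{2.1}$$
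Since $k>r+1/2$, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\|h-\tilde h\|_{V_r}^2\le C\int|\psi-\tilde\psi|_k^2\,dt \tag{2.2}$$
for densities $h,\tilde h$ with characteristic functions $\psi,\tilde\psi$. For $y$ in a bounded set we have
$$|\chi(y\,\cdot)|_k(t)\le|\chi(yt)|+C|y|,\qquad|\chi(y\,\cdot)|_k(t)\le C|\chi|_k(yt). \tag{2.3}$$
Hence $|\cdot|_k$ is bounded by $C$ for every subproduct of $\prod_s\chi(\varphi_s\,\cdot)$. This remains true if the factors use different characteristic functions from the class. The infinite products and telescoping sums below converge together with their first $k$ derivatives, because (1.1) converges in $(k+1)$-th mean.

Fix $\lambda$ with $R/(R+1)<\lambda<1$.

**Lemma 1.** *Let $g=U/V$, where $U$ and $V$ are polynomials of degree at most $2q$, $V(0)=1$, and $V$ has no zeros in $|z|<1+1/R$. Then*
$$|g_s|\le C\lambda^{s-j}\max_{j\le u\le j+2q}|g_u|,\qquad0\le j\le s. \tag{2.4}$$
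*For every real $t$ and every $s\ge0$, we have*
$$|tg_s|\le C\lambda^{s/2}\qquad\text{or}\qquad\#\{u<s:|tg_u|>1\}\ge\lfloor s/(4q+2)\rfloor. \tag{2.5}$$

*Proof.* The shifted sequence $(g_{j+s})_{s\ge0}$ is of the form $U_j/V$, where $U_j$ has degree at most $2q$ and coefficients bounded by $C\max_{j\le u\le j+2q}|g_u|$. The coefficients of $1/V$ are bounded by $C\lambda^s$. This gives (2.4).

If $|tg_u|\le1$ throughout some block $j\le u\le j+2q$ with $j\le s/2$, then (2.4) gives the first alternative. Otherwise each of $\lfloor s/(4q+2)\rfloor$ disjoint blocks in $[0,s/2)$ contains a $u$ with $|tg_u|>1$. □

The lemma applies to $\varphi$, $1/\varphi$, $\varphi/\alpha$ and $\varphi/\alpha-1$ for $\varphi,\alpha\in\Phi$. The coefficients of all these series are bounded by $C\lambda^s$.

**Lemma 2.** *Under (1.2), the variance $\sigma^2$ of $F$ is at least $c$, and*
$$|\chi(t)|\le\exp(-c\min\{1,t^2\}),\qquad|\chi|_k(t)\le CL(t)^{-\gamma/(2m)}.$$

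*Proof.* The function $|\chi|^{2m}$ is the characteristic function of a variable $Z$ with density at most $R$ and with $E[Z^2]\le C$. Choose $M\ge1$ with $P(|Z|>M)\le1/4$. The set of $z\in[-M,M]$ for which $tz$ is within $\eta\min\{1,|t|\}$ of $2\pi\mathbb Z$ has measure at most $CM\eta$. Taking $\eta$ small, we get
$$1-|\chi(t)|^{2m}=E[1-\cos tZ]\ge c\min\{1,t^2\}.$$
This gives the first bound, and $\sigma^2\ge c$ follows from $1-|\chi(t)|^2\le\sigma^2t^2$. For the second bound use $|\chi|_k(t)\le C\int_t^{t+1}|\chi|_{k+1}$ and Hölder's inequality. □

**Remark 1.** Let $f$ have compact support and $L_2$-modulus $O((\log1/\delta)^{-\eta})$ with $\eta>1/(2N)$. Each function $x^jf(x)$ obeys the same bound, so that $\int_{|t|>T}|\chi^{(j)}|^2\,dt=O((\log T)^{-2\eta})$. Thus $\int|\chi|_{k+2}^2L^{1/N}\,dt$ is finite. As in the last proof, $|\chi|_{k+1}^2L^{1/N}$ is then bounded, and (A) follows.

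Now let $f$ have bounded variation and satisfy (M). Then $\chi(t)=O(1/|t|)$, which gives (B) if $N=\infty$. For $j\le k+1$, Hölder's inequality shows that the squared $L_2$-modulus of $x^jf(x)$ is $O(\delta^{1-2j/\xi})$. This gives (A) if $1\le N<\infty$.

## 3. A residual-based process.

For an invertible filter $\alpha$ let
$$\varepsilon_j^\alpha=\sum_{s\ge0}(1/\alpha)_sX_{j-s}.$$
Let $\hat\varepsilon_j^\alpha$ be the same expression with $X_i$ replaced by zero for $i\le0$. For $s=1,\dots,2q$ define
$$A_\theta^{\alpha,0}(t)=E_\theta[\exp(it\varepsilon_0^\alpha)],\qquad A_\theta^{\alpha,s}(t)=E_\theta[\varepsilon_{-s}^\alpha\exp(it\varepsilon_0^\alpha)].$$
We estimate these functions by
$$\hat A^{\alpha,0}(t)=\frac1n\sum_{j=1}^n\exp(it\hat\varepsilon_j^\alpha),\qquad\hat A^{\alpha,s}(t)=\frac1n\sum_{j=1}^n\hat\varepsilon_{j-s}^\alpha\exp(it\hat\varepsilon_j^\alpha).$$
For a family $A$ of such functions put
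$$\|A\|=\sup_{\alpha\in\Phi}\ \max_{0\le s\le2q}\ \sup_{t\in\mathbb R}\ L(t)^{-1/2}|A^{\alpha,s}|_k(t).$$

We use two known inequalities. First, a square-integrable real martingale with differences $\Delta_i$ satisfies, for $x,y>0$,
$$P\Big(\Big|\sum\Delta_i\Big|\ge x,\ \sum\big(\Delta_i^2+E(\Delta_i^2|\mathcal F_{i-1})\big)\le y\Big)\le2e^{-x^2/(2y)}; \tag{3.1}$$
see Bercu and Touati (2008, Theorem 2.1). Second, suppose a process has increments with sub-Gaussian norm at most a metric $D$, and let $\mathcal N$ denote the covering numbers for $D$. Then, with probability at least $1-2e^{-x^2}$, its oscillation is at most
$$C\Big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+x\operatorname{diam}D\Big).$$
This is Dudley's inequality; see Vershynin (2018, Theorem 8.1.6).

**Proposition 1.** *We have $\sup_{\theta\in\Theta}E_\theta\|\hat A-A_\theta\|\le Cn^{-1/2}$.*

*Proof.* Write $\xi=2(k+1+\eta)$ with $0<\eta\le1$. Let $\mathcal F_j$ be generated by $\varepsilon_i$, $i\le j$, and set
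$$W_j=1+\sum_{s\ge0}\lambda^{s/2}|\varepsilon_{j-s}|,\qquad U_j=W_j^{\xi/2}.$$
Then $E[U_j^2]\le C$, $|\varepsilon_j^\alpha|\le CW_j$ and $W_{j-s}\le\lambda^{-s/2}W_j$. Also $E(W_j^p|\mathcal F_0)\le CW_0^p$ for $j\ge0$ and $0\le p\le\xi$.

Fix $s\le2q$ and $l\le k$. The $l$-th derivative of $A_\theta^{\alpha,s}$ is the mean of
$$\tau_j=\varepsilon_{j-s}^\alpha(i\varepsilon_j^\alpha)^l\exp(it\varepsilon_j^\alpha),$$
where the first factor is omitted if $s=0$.

*Initial values.* We have $|\hat\varepsilon_j^\alpha-\varepsilon_j^\alpha|\le C\lambda^jW_0$ for $j>-2q$. The $l$-th derivative of $\hat A^{\alpha,s}$ therefore differs from $n^{-1}\sum_{j=1}^n\tau_j$ by at most
$$\frac Cn\sum_{j=1}^nW_j^{k+1}\min\{1,\langle t\rangle\lambda^jW_0\}\le C\Big(\frac1n\sum_{j=1}^nW_j^{2k+2}\Big)^{1/2}\Big(\frac{L(t)+\log W_0}n\Big)^{1/2}.$$
After division by $L(t)^{1/2}$, the supremum of this bound over $t$ has mean at most $Cn^{-1/2}$.

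*Projections.* Let $\Pi_i=E(\cdot|\mathcal F_i)-E(\cdot|\mathcal F_{i-1})$. We claim that, uniformly in $t$ and $\alpha$,
$$|\Pi_i\tau_j|\le Ce^{-c(j-i)}U_i,\qquad i\le j. \tag{3.2}$$
Take $i=0$. With $g=\varphi/\alpha$ we have $\varepsilon_j^\alpha=\sum_ug_u\varepsilon_{j-u}$. We apply (2.5) at the index $j$.

Suppose first that $|tg_j|\le C\lambda^{j/2}$. Let $\tau_j'$ arise from $\tau_j$ on replacing $\varepsilon_0$ by an independent copy $\varepsilon_0'$. Since $|e^{ix}-1|\le2|x|^\eta$, we have
$$|\tau_j-\tau_j'|\le C\lambda^{\eta j/2}(W_j+|\varepsilon_0|+|\varepsilon_0'|)^{k+1+\eta}.$$
Now (3.2) follows from $\Pi_0\tau_j=E(\tau_j-\tau_j'|\mathcal F_0)$.

In the other case, expand the linear factors of $\tau_j$ into monomials in at most $k+1$ innovations. For each monomial, integrate out the innovations $\varepsilon_{j-u}$ with $u<j$ that do not occur in it. At least $\lfloor j/(4q+2)\rfloor-k-1$ of them have $|tg_u|>1$. By Lemma 2, each of these contributes a factor of modulus at most $e^{-c}$. Summing over the monomials gives $|E(\tau_j|\mathcal F_0)|\le Ce^{-cj}W_0^{k+1}$. This again implies (3.2).

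*Chaining.* Write $\tau_j=\tau_j(\omega)$, where $\omega\in\mathbb R^{2q+1}$ consists of $t$ and the coefficients of the two polynomials defining $\alpha$. By Cauchy's estimate, $g_u$ is Lipschitz in these coefficients with constant $C\lambda^u$. Let $T\ge1$, and restrict $\omega$ and $\omega'$ to frequencies in $[-T,T]$. Then
$$|\tau_j(\omega)-\tau_j(\omega')|\le CD^2(\omega,\omega')U_j,\qquad D(\omega,\omega')=\min\{1,T|\omega-\omega'|\}^{\eta/2}.$$
Hence $|\Pi_i(\tau_j(\omega)-\tau_j(\omega'))|\le CD^2(\omega,\omega')U_i$. Taking the geometric mean with (3.2), we obtain
$$|\Pi_i(\tau_j(\omega)-\tau_j(\omega'))|\le Ce^{-c(j-i)}D(\omega,\omega')U_i.$$

The process $\mathbb G=n^{-1/2}\sum_{j=1}^n(\tau_j-E\tau_j)$ equals $n^{-1/2}\sum_{i\le n}\Delta_i$, with martingale differences $\Delta_i=\sum_{j=1}^n\Pi_i\tau_j$. These are bounded by $Ce^{-c(1-i)_+}U_i$. Their increments in $\omega$ are bounded by $D(\omega,\omega')$ times this quantity. With the same $c$, put
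$$\Xi=\frac1n\sum_{i\le n}e^{-2c(1-i)_+}\big(U_i^2+E(U_i^2|\mathcal F_{i-1})\big).$$
This variable does not depend on $\omega$, and $E[\Xi]\le C$.

Apply (3.1) to real and imaginary parts, letting the starting index tend to $-\infty$. For $K\ge1$, this shows that $\mathbb G\mathbf 1[\Xi\le K]$ has sub-Gaussian norm at most $CK^{1/2}$, and that its increments have sub-Gaussian norm at most $CK^{1/2}D$. The logarithmic covering numbers for $D$ are at most $C(L(T)+\log(1/u))$ for $0<u\le1$. Thus
$$P\Big(\sup_{\alpha,\,|t|\le T}|\mathbb G|>CK^{1/2}(L(T)^{1/2}+x),\ \Xi\le K\Big)\le Ce^{-x^2}.$$
Take $L(T)=2^p$ and $x=2^{p/2}y$ with $y\ge1$, and sum over $p\ge1$. We find that $Z=\sup_{\alpha,t}|\mathbb G|/L(t)^{1/2}$ satisfies $E[Z^4\mathbf 1[\Xi\le K]]\le CK^2$. By the Hölder and Markov inequalities,
$$E[Z]\le C+C\sum_{p\ge1}2^{p/2}P(\Xi>2^{p-1})^{3/4}\le C.$$
This completes the proof. □

## 4. Estimation in ARMA models.

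We now show that $A_\theta$ determines $h$ in a stable way.

**Proposition 2.** *Let $\theta$ and $\tilde\theta$ belong to $\Theta$, with stationary densities $h$ and $\tilde h$. Then*
$$\|h-\tilde h\|_{V_r}\le C\|A_\theta-A_{\tilde\theta}\|^\beta.$$

*Proof.* Put $\rho=\|A_\theta-A_{\tilde\theta}\|$ and $d=\sum_s|\varphi_s-\tilde\varphi_s|$. Since the norms of $h$ and $\tilde h$ are bounded, we may assume that $\rho$ is small.

*The filter.* Let $\delta=\varphi/\tilde\varphi-1$. Then $\delta_0=0$. By (2.4) and the identity $\varphi-\tilde\varphi=\tilde\varphi\delta$, both $\sum|\delta_s|$ and $\max_{1\le s\le2q}|\delta_s|$ lie between $cd$ and $Cd$. Fix an $s$ at which this maximum is attained.

Under $\theta$ we have $\varepsilon_j^{\tilde\varphi}=\varepsilon_j+D_j$ with $D_j=\sum_{u\ge1}\delta_u\varepsilon_{j-u}$. Set
$$\kappa(t)=E_\theta[e^{itD_0}],\qquad\kappa_s(t)=E_\theta[(\varepsilon_{-s}+D_{-s})e^{itD_0}].$$
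Define $\tilde\kappa$ like $\kappa$, with the roles of $\theta$ and $\tilde\theta$ exchanged. The innovation $\varepsilon_0$ is independent of $D_0$ and of $\varepsilon_{-s}+D_{-s}$. Evaluating $A_\theta-A_{\tilde\theta}$ at $(\tilde\varphi,0)$, $(\varphi,0)$ and $(\tilde\varphi,s)$ therefore gives
$$\max\big\{|\chi\kappa-\tilde\chi|_k,\ |\chi-\tilde\chi\tilde\kappa|_k,\ |\chi\kappa_s|_k\big\}\le\rho L^{1/2}. \tag{4.1}$$
We claim that
$$|\chi|_k(t)\min\{1,\langle t\rangle d\}\le C\rho L(t)^{1/2},\qquad t\in\mathbb R. \tag{4.2}$$

We may assume $d>0$. Choose a constant $t_0>0$ such that $|\chi(t_0)|\ge1/2$ throughout the class. Let $|t|\ge t_0$. A Taylor expansion gives
$$\kappa_s(t)=it\sigma^2\delta_s+O(|t|d^2+t^2d^2),$$
and the derivatives of $\kappa_s$ of orders $1,\dots,k$ are $O(d)$. If $|t|d\le c_1$ for a small constant $c_1$, it follows that $|\kappa_s(t)|\ge c|t|d$ and $|\kappa_s|_k(t)\le C|t|d$. By (2.1), $|1/\kappa_s|_k(t)\le C/(|t|d)$. The third bound in (4.1) now gives (4.2).

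If $|t|d>c_1$, then $|\kappa(t)|\le|\chi(\delta_st)|\le1-c$ by Lemma 2. Hence $|1/(1-\kappa\tilde\kappa)|_k(t)\le C$. Now (4.2) follows from (4.1) and the identity
$$\chi(1-\kappa\tilde\kappa)=(\chi-\tilde\chi\tilde\kappa)+(\tilde\chi-\chi\kappa)\tilde\kappa.$$

Since $d$ is bounded, (4.2) at $t=t_0$ yields $d\le C\rho$. This in turn gives (4.2) for $|t|<t_0$, and the claim is proved.

Next, $|1-\kappa|_k(t)\le C\min\{1,\langle t\rangle d\}$ and $\chi-\tilde\chi=\chi(1-\kappa)+(\chi\kappa-\tilde\chi)$. Together with (4.1), (4.2) and Lemma 2, this shows that
$$|\chi|_k(t)\min\{1,\langle t\rangle d\}+|\chi-\tilde\chi|_k(t)\le C\zeta(t),\qquad\zeta=\min\{\rho L^{1/2},L^{-\gamma/(2m)}\}. \tag{4.3}$$

*The density.* Let $B=|\chi|_{k+1}+|\tilde\chi|_{k+1}$. For $\mathbf y=(y_1,\dots,y_m)$ with $1/(2R)\le|y_i|\le C$, put $H_{\mathbf y}(t)=\prod_iB(y_it)$. By Hölder's inequality and (1.2),
$$\int H_{\mathbf y}^2L^\gamma\,dt\le C. \tag{4.4}$$
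Let $S$ be a set of $m$ positive lags $s$ with $|\varphi_s|\ge1/R$. As $\rho$ is small, we have $d\le1/(2R)$. For $0\le v\le1$ set $\varphi(v)=\varphi+v(\tilde\varphi-\varphi)$ and $\mathbf y(v)=(\varphi_s(v))_{s\in S}$.

We first change the filter and keep $\chi$. Let $G_v=\prod_{s\ge1}\chi(\varphi_s(v)\,\cdot)$. By (2.1) and (2.3),
$$|G_v|_k\le CH_{\mathbf y(v)},\qquad|\partial_vG_v|_k(t)\le C\langle t\rangle d\,H_{\mathbf y(v)}(t).$$
Here the factors with lags in $S$ supply $H_{\mathbf y(v)}$, whether or not one of them is differentiated with respect to $v$. Thus (4.3) gives
$$|\chi G_0-\chi G_1|_k\le C\zeta\Big(H_{\mathbf y(0)}+H_{\mathbf y(1)}+\int_0^1H_{\mathbf y(v)}\,dv\Big). \tag{4.5}$$

We now keep the filter $\tilde\varphi$ and change $\chi$. We have $\chi G_1-\tilde\psi=\sum_{s\ge0}T_s$ with
$$T_s=(\chi-\tilde\chi)(\tilde\varphi_s\,\cdot)\prod_{u<s}\tilde\chi(\tilde\varphi_u\,\cdot)\prod_{u>s}\chi(\tilde\varphi_u\,\cdot).$$
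Let $S_0=S\cup\{0\}$. For $s\in S_0$ we have $\zeta(\tilde\varphi_st)\le C\zeta(t)$. Hence $|T_s|_k\le C\zeta H_{\mathbf y}$, where $\mathbf y=(\tilde\varphi_u)_{u\in S_0\setminus\{s\}}$.

For $s\notin S_0$, we use (4.3) and $\chi(0)=\tilde\chi(0)$ to obtain
$$|(\chi-\tilde\chi)(\tilde\varphi_s\,\cdot)|_k(t)\le C\min\{1,\rho L(t)^{1/2}\}\min\{1,\langle t\rangle|\tilde\varphi_s|\}.$$
The factor with $u=0$ contributes at most $CL^{-\gamma/(2m)}$, and those with $u\in S$ at most $CH_{\mathbf y(1)}$. By (2.3) and Lemma 2, the remaining factors contribute at most $C\exp(-c\,\#\{u<s:|\tilde\varphi_ut|>1\})$. In either case of (2.5) we get
$$|T_s|_k\le Ce^{-cs}\zeta H_{\mathbf y(1)}.$$

These bounds and (4.5) show that $|\psi-\tilde\psi|_k\le\zeta H$ for a function $H$ with $\int H^2L^\gamma\,dt\le C$; here we used (4.4). By (2.2),
$$\|h-\tilde h\|_{V_r}^2\le C\sup_t\zeta^2L^{-\gamma}=C\sup_t\min\{\rho^2L^{1-\gamma},L^{-\gamma(m+1)/m}\}.$$
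For $\gamma\ge1$ the minimum is at most $\rho^2$. For $\gamma<1$ it is at most the geometric mean of the two terms with weights $\beta$ and $1-\beta$, which equals $\rho^{2\beta}$. □

We equip the parameters with $\ell_1$-convergence of the filters and weak convergence of the distributions. By the moment bound and Fatou's lemma, $\Theta$ is compact. The map $\theta\mapsto\|\hat A-A_\theta\|$ is continuous, since the functions involved are bounded and jointly continuous and $L$ tends to infinity. Let $\hat\theta$ be a measurable minimizer, and let $\hat h_\Theta$ be the stationary density belonging to $\hat\theta$. Then $\|A_{\hat\theta}-A_\theta\|\le2\|\hat A-A_\theta\|$. The two propositions and Jensen's inequality give the following result.

**Corollary 1.** *We have $\sup_{\theta\in\Theta}E_\theta\|\hat h_\Theta-h\|_{V_r}\le Cn^{-\beta/2}$.*

## 5. Processes of infinite order.

For two-sided sequences put
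$$\|x\|_+=\sum_s\langle s\rangle|x_s|,\qquad\|x\|_*=\sup_s|x_s|/\langle s\rangle.$$
For products of the corresponding series we have $\|xy\|_+\le\|x\|_+\|y\|_+$ and $\|xy\|_*\le\|x\|_*\|y\|_+$. Under (I) and (S), Wiener's lemma and the identity $(1/\varphi)'=-\varphi'/\varphi^2$ show that $\|1/\varphi\|_+$ is finite.

Let $\Theta'=\Theta'(R,\xi)$ consist of the pairs $(\varphi,F)$ with the following properties. The filter satisfies (I), $\|\varphi\|_+\le R$ and $\|1/\varphi\|_+\le R$. The distribution $F$ has mean zero, variance $\sigma^2\ge1/R$ and $\xi$-th absolute moment at most $R$. Finally,
$$N(R)\ge k+2,\qquad b(t)\le t^{-16/(N(t)-k-1)}\quad\text{for }t\ge R. \tag{5.1}$$
Since $N(t)$ is upper semicontinuous in $\varphi$, the class $\Theta'$ is compact.

Let $|t|\ge R^2$. Then at least $N(|t|^{1/2})$ factors of $\psi(t)$ are bounded by $b(|t|^{1/2})$. Differentiating $k$ times affects at most $k$ factors in each term. Hence (5.1) gives, for all $t$,
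$$|\psi|_k(t)+\sup_s\Big|\prod_{u\ne s}\chi(\varphi_u\,\cdot)\Big|_k(t)\le C\langle t\rangle^{-8}. \tag{5.2}$$

Let $\Gamma_\theta(z)=\sigma^2\varphi(z)\varphi(1/z)$ be the autocovariance series. Estimate its coefficients by $\hat\Gamma_{\pm s}=n^{-1}\sum_{j=1}^{n-s}X_jX_{j+s}$, where empty sums are zero. Let $\hat\theta$ be a measurable minimizer over $\Theta'$ of the continuous criterion
$$\|\hat\Gamma-\Gamma_\theta\|_*+\sup_t\langle t\rangle^{-2}|\hat A^{\varphi,0}-\chi|_k(t). \tag{5.3}$$
Let $\hat h_{\Theta'}$ be the stationary density belonging to $\hat\theta$.

We shall repeatedly use the following observation. If $E|Z_s|^2\le C/n$ for all $s$, then $\sup_s|Z_s|/\langle s\rangle=O_p(n^{-1/2})$, because $\sum\langle s\rangle^{-2}$ is finite. The same holds for double arrays with weights $\langle s\rangle\langle u\rangle$.

**Lemma 3.** *Let the true parameter lie in $\Theta'$. Let $\alpha$ be a random invertible filter with $\|1/\alpha\|_+\le R$ and $\|\alpha-\varphi\|_*=O_p(n^{-1/2})$. Then*
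$$\sup_t\langle t\rangle^{-2}|\hat A^{\alpha,0}-\chi|_k(t)=O_p(n^{-1/2}).$$

*Proof.* Put $\delta=\varphi/\alpha-1$. Then $\|\delta\|_+\le C$ and $\|\delta\|_*=O_p(n^{-1/2})$. This implies
$$\sum\delta_s^2=O_p(n^{-1/2}),\qquad\sum|\delta_s|=O_p(n^{-1/6}). \tag{5.4}$$
For the second bound, split the sum at $n^{1/6}$.

Fix $l\le k$ and set $g_t(x)=(ix)^le^{itx}$. The stationary sequence
$$Y_j=1+\sup_{s\ge0}\frac{|\varepsilon_{j-s}|+|X_{j-s}|}{\langle s\rangle}$$
has a finite moment of order $\xi$, and $|\varepsilon_j^\alpha|+|\hat\varepsilon_j^\alpha|\le CY_j$. Therefore
$$\sum_{j=1}^n|g_t(\hat\varepsilon_j^\alpha)-g_t(\varepsilon_j^\alpha)|\le C\langle t\rangle\sum_{s\ge1}|(1/\alpha)_s|\sum_{j=1}^sY_j^k|X_{j-s}|\le C\langle t\rangle\sup_{s\ge1}\frac1s\sum_{j=1}^s(Y_j^{2k}+X_{j-s}^2).$$
The supremum is finite by the ergodic theorem. So we may replace $\hat\varepsilon_j^\alpha$ by $\varepsilon_j^\alpha=\varepsilon_j+D_j$, where $D_j=\sum_{s\ge1}\delta_s\varepsilon_{j-s}$.

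By Taylor's formula,
$$\frac1n\sum_{j=1}^ng_t(\varepsilon_j+D_j)-\chi^{(l)}(t)=M_0(t)+\sum_{s\ge1}\delta_sM_s(t)+\frac{O(\langle t\rangle^2)}n\sum_{j=1}^n\big(D_j^2\langle\varepsilon_j\rangle^k+|D_j|^{k+2}\big),$$
where
$$M_0(t)=\frac1n\sum_{j=1}^ng_t(\varepsilon_j)-\chi^{(l)}(t),\qquad M_s(t)=\frac1n\sum_{j=1}^ng_t'(\varepsilon_j)\varepsilon_{j-s}.$$
The summands of $M_s$ are centered and uncorrelated. Thus $M_s(t)$ and its derivative in $t$ have second moments at most $C\langle t\rangle^2/n$. It follows that
$$E\Big[\sup_t\langle t\rangle^{-4}|M_s(t)|^2\Big]\le C\int\langle t\rangle^{-4}E\big[|M_s(t)|^2+|M_s'(t)|^2\big]\,dt\le C/n.$$
As $\|\delta\|_+\le C$, the observation preceding the lemma handles the first two terms of the expansion.

Next,
$$\frac1n\sum_{j=1}^nD_j^2\langle\varepsilon_j\rangle^k=\sum_{s,u\ge1}\delta_s\delta_u\,\frac1n\sum_{j=1}^n\varepsilon_{j-s}\varepsilon_{j-u}\langle\varepsilon_j\rangle^k.$$
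The inner average has bounded mean, which vanishes for $s\ne u$. Its variance is at most $C/n$, since each summand is independent of all but boundedly many others. By (5.4), the expression is $O_p(n^{-1/2})$.

Finally, the variable $\sup_{p\ge1}p^{-1}\sum_{i=0}^{p-1}|\varepsilon_{n-i}|^{k+2}$ is finite, and its law does not depend on $n$. Minkowski's inequality therefore gives
$$\Big(\frac1n\sum_{j=1}^n|D_j|^{k+2}\Big)^{1/(k+2)}\le O_p(1)\sum_s|\delta_s|(1+s/n)=O_p(n^{-1/6}).$$
Since $k+2\ge3$, the result follows. □

**Proposition 3.** *For every $\theta\in\Theta'$ we have $\|\hat h_{\Theta'}-h\|_{V_r}=O_p(n^{-1/2})$.*

*Proof.* Summability of the filter and finiteness of the fourth moment give $\operatorname{Var}\hat\Gamma_s\le C/n$ for all $s$. By (S), the bias is at most $C/n$. Hence $\|\hat\Gamma-\Gamma_\theta\|_*=O_p(n^{-1/2})$. By Lemma 3 with $\alpha=\varphi$, the criterion (5.3) is $O_p(n^{-1/2})$ at $\theta$, and hence also at $\hat\theta$. In particular, $\|\Gamma_\theta-\Gamma_{\hat\theta}\|_*=O_p(n^{-1/2})$.

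Write $\hat\varphi$, $\hat\chi$, $\hat\sigma^2$ and $\hat\psi$ for the quantities belonging to $\hat\theta$. Then
$$\frac{\Gamma_\theta(z)-\Gamma_{\hat\theta}(z)}{\hat\varphi(z)\varphi(1/z)}=\sigma^2\frac{\varphi(z)}{\hat\varphi(z)}-\hat\sigma^2\frac{\hat\varphi(1/z)}{\varphi(1/z)}.$$
The last term contains no positive powers of $z$. Comparing the coefficients of these powers, we obtain $\|\varphi/\hat\varphi-1\|_*=O_p(n^{-1/2})$, and so $\|\hat\varphi-\varphi\|_*=O_p(n^{-1/2})$. Lemma 3 with $\alpha=\hat\varphi$ now yields
$$\rho=\|\hat\varphi-\varphi\|_*+\sup_t\langle t\rangle^{-2}|\hat\chi-\chi|_k(t)=O_p(n^{-1/2}).$$

Since $\chi'(0)=0$ and $\chi(0)=\hat\chi(0)$, we have
$$|\chi(\varphi_s\,\cdot)-\chi(\hat\varphi_s\,\cdot)|_k(t)\le C\langle t\rangle^2|\varphi_s-\hat\varphi_s|(|\varphi_s|+|\hat\varphi_s|),$$
$$|(\chi-\hat\chi)(\hat\varphi_s\,\cdot)|_k(t)\le C\rho|\hat\varphi_s|\langle t\rangle^3.$$
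Thus
$$\Delta(t)=\sum_s|\chi(\varphi_s\,\cdot)-\hat\chi(\hat\varphi_s\,\cdot)|_k(t)\le C\rho\langle t\rangle^3.$$

Write $\psi-\hat\psi$ as a telescoping sum. The product multiplying the $s$-th difference is within $C\Delta$ of $\prod_{u\ne s}\chi(\varphi_u\,\cdot)$ in $|\cdot|_k$, by a second telescoping. Hence (5.2) gives
$$|\psi-\hat\psi|_k(t)\le C\rho\langle t\rangle^{-5}+C\rho^2\langle t\rangle^6.$$
By (5.2), the left-hand side is also at most $C\langle t\rangle^{-8}$. Since $\min\{\rho^2\langle t\rangle^6,\langle t\rangle^{-8}\}\le\rho/\langle t\rangle$, we obtain $|\psi-\hat\psi|_k(t)\le C\rho/\langle t\rangle$. Now apply (2.2). □

## 6. Two perturbations.

Let $\mathcal D$ be the set of infinitely differentiable densities with mean zero and compact support in $(-1,1)$. Write $P_\theta^n$ for the law of $(X_1,\dots,X_n)$. From now on, constants may depend on the filter and the density that are being perturbed.

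We use the following testing argument. Suppose $P_\theta^n$ is at total variation distance less than $1/3$ from a mixture of laws $P_{\theta_y}^n$, and suppose $\|h_\theta-h_{\theta_y}\|_1>2\Delta$ for all $y$. Then every estimator satisfies
$$P(\|\hat h-h\|_1>\Delta)>1/3\quad\text{at $\theta$ or at some $\theta_y$}. \tag{6.1}$$
Indeed, if this fails at $\theta$, the event $\{\|\hat h-h_\theta\|_1\le\Delta\}$ has probability greater than $1/3$ under the mixture, and hence under some $\theta_y$.

The first perturbation hides an oscillation of unknown frequency in the innovation density. Let $\varphi$ be a polynomial filter of degree at most $q$, and let $f_0\in\mathcal D$ have characteristic function $\chi_0$. Set
$$u_K(x)=\sum_y\cos(yKx),$$
where $y$ runs through the distinct non-zero values among $|\varphi_0|,\dots,|\varphi_q|$. Let $v_K$ be $u_K$ minus its projection in $L_2(f_0)$ onto the affine functions. The coefficients of this projection are $O(1/K)$. So $|v_K|\le C_0=N+2$ on $[-1,1]$ for large $K$. For $0<a<1/C_0$ the function
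$$f_K=f_0(1+av_K)$$
then belongs to $\mathcal D$. Write $\chi_K$ for its characteristic function. Write $\psi_K$ and $\psi_0$ for the stationary characteristic functions belonging to $f_K$ and $f_0$.

**Lemma 4.** *We have $\psi_K(K)=(a/2)^{N+1}+O(1/K)$ and $\psi_0(K)=O(1/K)$. For $p\ge2$ and $w\ge0$,*
$$\int|\chi_K-\chi_0|_{k+1}^pw\,dt\le Ca^p\sup_{|x|\le CK}\int\langle t\rangle^{-3}w(t+x)\,dt. \tag{6.2}$$
*Suppose $na^2\to\infty$, and let $K$ be uniform on $[T,2T]$ with $T=\exp(2C_0^2(n+q)a^2)$. Then the total variation distance between $P_{\varphi,f_0}^n$ and the mixture of the laws $P_{\varphi,f_K}^n$ tends to zero.*

*Proof.* The function $\chi_K-\chi_0$ is the sum of the terms $(a/2)\chi_0(\cdot\pm yK)$ and of a combination of $\chi_0$ and $\chi_0'$ with coefficients $O(a/K)$. Since $\chi_0$ is a Schwartz function, this gives (6.2). It also gives $\chi_K(\varphi_sK)=a/2+O(1/K)$ whenever $\varphi_s\ne0$, and hence the first assertion.

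The observations are functions of $n'=n+q$ innovations. For these, the chi-square distance between the mixture and the product of $f_0$ is
$$E[(1+a^2J)^{n'}]-1,\qquad J=\int v_Kv_{K'}f_0\,dx,$$
where $K'$ is an independent copy of $K$. We have $|J|\le C_0^2$. Also, $|J|$ is at most $C/T$ plus a finite sum of terms $|\chi_0(yK\pm y'K')|$. As $\chi_0$ is integrable, $E|J|\le C/T$. The chi-square distance is therefore at most
$$n'a^2E|J|\exp(C_0^2n'a^2)\le CT^{-1/2}\log T,$$
which tends to zero. □

The second perturbation adds many tiny coefficients at lags beyond the sample size. On the sample they act like a single random shift. Call a filter *simple* if it satisfies (I), if $\varphi_s=O(s^{-A})$ for every $A$, and if only finitely many of its non-zero coefficients have lags that are not powers of two.

Let $n$ run through the powers of two, and put $M=n^4$ and $K=M^3$. Define $\varphi'$ by adding $1/(KM^{1/2})$ to $\varphi_s$ for $2M<s<4M$. Then $\sum s^2|\varphi_s'-\varphi_s|=O(M^{-1/2})$, and $\varphi'$ satisfies (I) for large $n$. For $f\in\mathcal D$ with variance $\sigma^2$ and for small $y$, let
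$$f^y(x)=f(x-y)\big(1-y(x-y)/\sigma^2\big).$$
This shifted and recentered density again belongs to $\mathcal D$.

**Lemma 5.** *Let $\varphi$ be simple. Let $f\in\mathcal D$ depend on $n$, with support in a fixed compact subset of $(-1,1)$, with $\sigma^2\ge c$ and with $\|f'\|_1\le CK$. Then the total variation distance between $P_{\varphi',f}^n$ and a suitable mixture of the laws $P_{\varphi,f^y}^n$, $|y|\le CM^{1/2}/K$, tends to zero. For large $n$ and all these $y$,*
$$\|h_{\varphi',f}-h_{\varphi,f^y}\|_1\ge c|\psi_{\varphi,f}(K)|-K^{-1/2}.$$

*Proof.* Let the innovations have density $f$. For $j=0,\dots,n$ set
$$Z_j=\sum_{i=-M}^j\varphi_{j-i}\varepsilon_i,\qquad u_j=\frac1{KM^{1/2}}\sum_{2M<s<4M}\varepsilon_{j-s}.$$
Write $Z=(Z_1,\dots,Z_n)$. A shift of $Z$ by a vector $v$ can be absorbed into $\varepsilon_1,\dots,\varepsilon_n$ by the inverse filter. It therefore changes the law of $Z$ by at most $CK\sum|v_j|$ in total variation.

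Under $(\varphi',f)$ the observations are $Z_j+u_j+O(M^{-4})$. The last two terms involve only innovations with index below $-M$, and so are independent of $Z$.

As mixing distribution take the law of $y=u_0/\varphi(1)$. Note that $|y|\le CM^{1/2}/K$ and $\|f^y-f(\cdot-y)\|_1\le C|y|$. Under $(\varphi,f^y)$, replace the density of the innovations with indices $-M,\dots,n$ by $f(\cdot-y)$. This costs at most $CM|y|=o(1)$ in total variation. The observations then have the law of $Z_j+u_0+O(M^{-4})$, again with the last two terms independent of $Z$. Since $E|u_j-u_0|\le K^{-1}(2j/M)^{1/2}$, the total variation distance in question is at most
$$Cn(n/M)^{1/2}+CnKM^{-4}+o(1)=o(1).$$

For large $n$ the new coefficients sit at lags where $\varphi$ vanishes. The innovations are bounded and $\sigma^2\ge c$, so that $|\chi(x)|\le\exp(-cx^2)$ for $|x|\le1$. Hence
$$|\psi_{\varphi',f}(K)|=|\psi_{\varphi,f}(K)|\,|\chi(M^{-1/2})|^{2M-1}\le(1-c)|\psi_{\varphi,f}(K)|.$$
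On the other hand, the characteristic function of $f^y$ at $x$ is within $C|y|\min\{1,|x|\}$ of $e^{ixy}\chi(x)$. For a simple filter, $\sum_s\min\{1,K|\varphi_s|\}\le C\log K$. Thus $|\psi_{\varphi,f^y}(K)|$ is within $C|y|\log K\le K^{-1/2}$ of $|\psi_{\varphi,f}(K)|$. The $L_1$-distance of two densities bounds the difference of their characteristic functions, and the result follows. □

## 7. Proofs of Theorems 1–3.

*Proof of Theorem 1.* List the non-empty classes $\Theta(q,m,1,R,\xi)$ and $\Theta'(R,\xi)$, with integer $R$ and rational $\xi\in(2k+2,2k+4]$, as $\Theta_1,\Theta_2,\dots$. A process satisfying the assumptions lies in one of them. Under (A) take $m=N$. Under (B), condition (5.1) holds for large $R$. By Corollary 1 and Proposition 3, each class has an estimator that is $n^{1/2}$-consistent on it. It remains to select a class.

Enumerate the rational vectors of finite length as $u_1,u_2,\dots$, and let $l_i$ be the length of $u_i$. For a vector $u=(u^1,\dots,u^l)$ put
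$$\Lambda_\theta(u)=E_\theta\Big[\exp\Big(i\sum_{s=1}^lu^sX_s\Big)\Big],\qquad\hat\Lambda(u)=\frac1n\sum_{j=0}^{n-l}\exp\Big(i\sum_{s=1}^lu^sX_{j+s}\Big).$$
Define the distance
$$D(\Lambda,\Lambda')=\sum_{i\ge1}\frac{2^{-i}}{l_i+\|u_i\|_1}|\Lambda(u_i)-\Lambda'(u_i)|.$$

Let $\theta$ be the true parameter. The bias of $\hat\Lambda(u)$ is at most $l/n$. Replacing one innovation by an independent copy shows that the projections $\Pi_i$ of a summand of $\hat\Lambda(u)$ have $L_2$-norms with sum at most $C\|u\|_1$. So the standard deviation of $\hat\Lambda(u)$ is at most $C\|u\|_1n^{-1/2}$. Hence $D(\hat\Lambda,\Lambda_\theta)=O_p(n^{-1/2})$.

Select the smallest $i\le n$ for which
$$\min_{\tilde\theta\in\Theta_i}D(\hat\Lambda,\Lambda_{\tilde\theta})\le n^{-1/4},$$
and select $i=1$ if there is none. Let $\hat h$ be the estimator of the selected class.

Let $\Theta_{i_0}$ be the first class that contains a parameter generating the law of the observed process. For $i<i_0$, the continuous function $\tilde\theta\mapsto D(\Lambda_\theta,\Lambda_{\tilde\theta})$ is positive on the compact set $\Theta_i$, and so is bounded away from zero there. Therefore $i_0$ is selected with probability tending to one. □

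*Proof of Theorem 3.* The upper bound is Corollary 1. For the lower bound fix $f_0\in\mathcal D$.

Let $\gamma<1$. Apply Lemma 4 with $a=n^{-\gamma/(2m+2\gamma)}$. For $K\in[T,2T]$, the quantity $L(K)$ is of order $na^2=n^{m/(m+\gamma)}$, and so $a^{2m}L(K)^\gamma$ is bounded. By (6.2), $(\varphi,f_0)$ and all $(\varphi,f_K)$ belong to $\Theta$ if $R$ is large enough. The stationary densities of $f_K$ and $f_0$ are at $L_1$-distance at least $ca^{m+1}=cn^{-\beta/2}$. Now (6.1) gives the assertion.

Let $\gamma\ge1$. Compare $f_0$ with $f_0(1+cn^{-1/2}v)$, where $v$ is $x^2$ minus its projection in $L_2(f_0)$ onto the affine functions. Both belong to the class for large $R$. For small $c$, the two laws of the observations are at total variation distance less than $1/3$. The variances of $X_0$ differ by a multiple of $n^{-1/2}$. As $X_0$ is bounded, the stationary densities are at least a multiple of $n^{-1/2}$ apart in $L_1$. Apply (6.1) again. □

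**Remark 2.** Consider a convolution of two kernel estimators with a common bandwidth, each based on at most $n$ points. The points and the bandwidth may depend on the data in any way. Assume that the kernel has an integrable derivative and a finite first absolute moment. With $\varphi$ and $R$ as in the lower bound, take the innovation density $f_K$ with $K=n^4$ and $a=cL(K)^{-\gamma/(2m)}$. It satisfies (1.2).

If the bandwidth is at least $n^{-3}$, the Fourier transform of the estimator at $K$ is $O(n^{-2})$, while $|\psi_K(K)|\ge ca^{m+1}$. If the bandwidth is smaller, the estimator puts all but $o(1)$ of its mass within $n^{-5/2}$ of at most $n^2$ points, while $h$ is bounded. In both cases the $L_1$-error is at least $c(\log n)^{-\gamma(m+1)/(2m)}$ for large $n$.

*Proof of Theorem 2.* We use Baire's theorem. In each part the parameter space is an open subset of a complete metric space. Convergence in it implies convergence of the filters in $\ell_1$ and of the densities in $L_1$.

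For fixed $n$, the map $\theta\mapsto P_\theta^n$ is then continuous in total variation. Indeed, $(X_1,\dots,X_n)$ is a linear image of $(\varepsilon_1,\dots,\varepsilon_n)$, whose density varies continuously in $L_1$, plus an independent vector whose law varies weakly continuously. In particular, $\theta\mapsto h_\theta$ is continuous in $L_1$. For positive numbers $\Delta_{n,J}$, the sets
$$O_J=\{\theta:P_\theta(\|\hat h-h_\theta\|_1>\Delta_{n,J})>1/3\text{ for some }n\ge J\}$$
are therefore open. We take $\Delta_{n,J}=Jn^{-1/2}$ in (a), and $\Delta_{n,J}=n^{-1/J}$ in (b) and (c). A point of $\bigcap_JO_J$ has the asserted property. So it suffices to show that each $O_J$ is dense.

(a) The filter is fixed. The densities range over the closure of $\mathcal D$ in the norm
$$\|f\|_\infty+\Big(\int|\chi|_{k+1}^{2N}w\,dt\Big)^{1/(2N)}. \tag{7.1}$$
Given $f_0\in\mathcal D$, apply Lemma 4 with $a=An^{-1/(2N+2)}$, where the constant $A$ satisfies $(A/2)^{N+1}>3J$. For $K\in[T,2T]$, the product $a^{2N}L(K)$ is bounded. Since $w=o(L)$, the right-hand side of (6.2) with $p=2N$ tends to zero. Thus $f_K\to f_0$ in the norm (7.1), uniformly in $K$. For large $n$, the stationary densities are more than $2Jn^{-1/2}$ apart. By (6.1), $f_0$ or some $f_K$ belongs to $O_J$.

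(c) The filters range over those with (I) and $\sum s^2|\varphi_s|<\infty$, with the corresponding norm. The densities range over the closure of $\mathcal D$ in the norm (7.1) with $N=1$. The sets $\{N>J\}$ are open and dense, and we include them in the intersection.

Pairs of a polynomial filter $\varphi$ and a density $f_0\in\mathcal D$ are dense. Fix such a pair, and let $N$ refer to its filter. Apply Lemma 5 with $f=f_K$, $K=n^{12}$ and $a=K^{-\eta}$, where $12\eta(N+1)<1/J$. Since $w=O(\langle t\rangle^\eta)$, inequality (6.2) with $p=2$ shows that $f_K\to f_0$.

The same holds for $f_K^y$, uniformly in $y$. To see this, apply the shift and the affine factor separately to the two terms $f_0$ and $af_0v_K$. The first result tends to $f_0$ with all derivatives. The second is $O(a)$ in the supremum norm and still obeys the bound (6.2).

By Lemmas 4 and 5, the stationary densities are at least $cK^{-\eta(N+1)}$ apart. This exceeds $2n^{-1/J}$ for large $n$. By (6.1), $(\varphi',f_K)$ or some $(\varphi,f_K^y)$ belongs to $O_J$.

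(b) We may assume that $\nu(t)\to\infty$. Otherwise, replace $\nu(t)$ for $t\ge1$ by its maximum with $\inf_{u\ge t}(\log u/\log w(u))^{1/2}$. Put
$$c_j=1/\inf\{t\ge1:2\nu(t)\ge j\}.$$
The number of $j\ge1$ with $c_j\ge1/t$ lies between $\lfloor2\nu(t)\rfloor$ and $2\nu(2t)$. Since $\nu(t)=o(\log t)$, we have $c_j=O(e^{-Aj})$ for every $A$. Choose $j_0$ with $\sum_{j\ge j_0}c_j<1$.

Let the filters range over those with (I), $\sum s^2|\varphi_s|<\infty$ and $\varphi_{2^j}=c_j$ for $j\ge j_0$. They all have $N=\infty$ and $N(t)\ge\nu(t)$ for large $t$. Let the densities range over the closure of $\mathcal D$ in the norm
$$\|f\|_1+\sup_tw(|t|)|\chi(t)|.$$
For these densities, $w(|t|)\chi(t)$ tends to zero at infinity, so that $b(t)\le1/w(t)$ for large $t$.

Pairs of a simple filter $\varphi$ and a density $f_0\in\mathcal D$ are dense. Fix such a pair, and a small $a_0>0$. Choose a symmetric $g\in\mathcal D$ supported in $|x|\le1/\sum|\varphi_s|$, with characteristic function $\chi_g$. With $K=n^{12}$, consider
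$$f(x)=(1-a)f_0(x)+aKg(Kx),\qquad0\le a\le a_1=a_0/w(K^2).$$
We have $w(t)=O(\langle t\rangle^{1/2})$, and $\chi_g$ is a Schwartz function. Hence the density $Kg(K\,\cdot)$ has norm at most $Cw(K^2)$, also after the shift and the multiplication by the affine factor. Therefore $f$ and all $f^y$ in Lemma 5 are within $Ca_0+o(1)$ of $f_0$, with $C$ independent of $a_0$.

We now choose $a$. The factors of $\psi_{\varphi,f}(K)$ with $|\varphi_s|<K^{-2}$ have a product tending to one, because $\varphi_s^2K^2\le|\varphi_s|$ for these $s$. The other factors form the polynomial
$$p(a)=\prod_{|\varphi_s|\ge K^{-2}}\big((1-a)\chi_0(\varphi_sK)+a\chi_g(\varphi_s)\big).$$
Its degree is at most $l=N(K^2)+1\le2\nu(2K^2)+C$. By the choice of $g$ we have $p(1)\ge\cos1$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$|p(1)|\le(4/a_1)^l\max_{0\le a\le a_1}|p(a)|.$$
The assumption on $\nu$ and $w$ yields $l\log(4/a_1)=o(\log K)$. So there is an $a\le a_1$ with $|\psi_{\varphi,f}(K)|\ge K^{-o(1)}=n^{-o(1)}$.

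By Lemma 5 and (6.1), for large $n$ the parameter $(\varphi',f)$ or some $(\varphi,f^y)$ belongs to $O_J$. Note that $\varphi'$ lies in our space, since no power of two lies strictly between $2M$ and $4M$. As $a_0$ was arbitrary, $O_J$ is dense. □

## 8. A computational bound.

For a positive integer $H$ and $v>0$, consider the probability density
$$T_{H,v}(x)=\sum_{l\in\mathbb Z}\exp(-\pi vl^2+2\pi ilHx),\qquad0\le x<1.$$
It is symmetric about $1/2$ and bounded by $1+v^{-1/2}$. We use the main theorem of Regev (2004), which is Theorem 4.1 in the version arXiv:cs/0309051, with $g(d)=d^{3/2}$. It states that there is a constant $c_0$ with the following property.

Suppose a polynomial-time algorithm with access to independent samples distinguishes, with non-negligible advantage, the uniform density from every $T_{H,v}$ with
$$H\le2^{c_0d^2},\qquad d^{-2}\le v<4d^{-2}.$$
Then the $d^{3/2}$-unique shortest vector problem has a randomized polynomial-time solution.

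*Proof of Theorem 4.* We construct such an algorithm. Take $\varphi(z)=(1+z/2)^m$ and $a=d^{-2-\lceil\gamma\rceil}$. Generate each innovation as follows. With probability $a$ draw a sample from the unknown density, and otherwise draw a uniform variable on $[0,1)$. Then subtract $1/2$. From $n+m$ such innovations compute $X_1,\dots,X_n$.

If the unknown density is uniform, the innovations have characteristic function $\chi_0(t)=2\sin(t/2)/t$. Call the resulting stationary density $h_0$. It is a fixed piecewise polynomial. If the unknown density is $T_{H,v}$, the innovations have mean zero and
$$\chi(t)=\chi_0(t)+a\sum_{l\ne0}(-1)^{lH}e^{-\pi vl^2}\chi_0(t+2\pi lH).$$
All derivatives of $\chi_0$ are $O(1/\langle t\rangle)$. By Minkowski's inequality,
$$\Big(\int|\chi|_{k+1}^{2m}L^\gamma\,dt\Big)^{1/(2m)}\le C+Ca\sum_{l\ge1}e^{-\pi vl^2}L(lH)^{\gamma/(2m)}\le C+Ca\,d^{1+\gamma/m}(\log d)^{\gamma/(2m)}.$$
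The last term tends to zero. So in both cases the process belongs to $\Theta$ for large $d$, provided $R$ exceeds a constant that does not depend on $d$.

The numbers $l_s=2^m\varphi_s$, $s=0,\dots,m$, are positive integers. At $t=2^{m+1}\pi H$ the characteristic function of $h_0$ vanishes, whereas under $T_{H,v}$ we have
$$|\psi(t)|=a^{m+1}\exp\Big(-\pi v\sum_{s=0}^ml_s^2\Big).$$
Thus $\|h-h_0\|_1\ge\Delta=a^{m+1}/2$ for large $d$.

Choose $n$, polynomial in $d$, so that the maximal risk of $\hat h$ is at most $\Delta/100$. The densities $h$ and $h_0$ are supported in a fixed interval $I$ and are bounded by 2. Truncating $\hat h$ to values in $[0,2]$ does not increase its error. With probability at least $9/10$, the integral $\int_I|\hat h-h_0|$ is then at most $\Delta/10$ in the uniform case. With probability at least $9/10$ it is at least $9\Delta/10$ in the other case.

Now evaluate $\hat h$ at $C\Delta^{-2}$ independent uniform points of $I$, using the same internal randomness each time. This determines the integral within $\Delta/10$, with probability at least $9/10$. Comparing the result with $\Delta/2$ decides correctly between the two cases with probability at least $4/5$, in time polynomial in $d$. □
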